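# How Tight Are Reduction Constraints at a Point?

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a box, the gap of McCormick's relaxation of a bilinear function is, at every point, within a factor $O(\sqrt n)$ of the gap between the concave and convex envelopes. We ask whether reduction constraints preserve this property when the box is cut by $m$ linear equations and all McCormick inequalities are kept. They do not: the ratio is unbounded already for one equation in four variables. We then determine what replaces it. Scale the function so that its largest envelope gap is 1. The relaxation gap at a point is then at most a constant, depending only on $n$, times the envelope gap at that point raised to the power $2/3$ if $m=1$, and to the power $1/2$ if $m\ge2$. Both exponents are optimal. The second remains optimal when the semidefinite constraint is added.

**Keywords:** bilinear, convex envelope, McCormick relaxation, RLT, reduction constraint, companion system, error bound.

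## 1 Introduction

We consider problems of the form

$$\left.\begin{array}{rl}\min_x & x^TQx+c^Tx\\ & Ax=b\\ & x^L\le x\le x^U,\end{array}\right\}\tag{1}$$

where $Q$ is a symmetric $n\times n$ matrix, $A$ is an $m\times n$ matrix of rank $m$, the bounds are finite, and the feasible polytope $P$ is nonempty. Linear inequalities can be included by means of bounded slack variables, and then count towards $m$.

Replace each product $x_ix_j$ by an entry $w_{ij}$ of a symmetric matrix $W$. Multiplying the equations by the variables gives the *reduction constraints* $AW=bx^T$ of Liberti [Lib02, LP06]. Multiplying the bounds in pairs gives the McCormick inequalities [McC76]. Together these form the first-level RLT relaxation [SA92]. We keep the McCormick inequalities of all products, including squares. Example 3 shows why this is necessary.

At a point $x\in P$ we compare two quantities:

- the *relaxation gap* $\rho(x)$, which is the length of the interval of values that the relaxation allows for $\sum_{i,j}q_{ij}w_{ij}$;
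- the *envelope gap* $\gamma(x)$, which is the difference at $x$ between the concave and convex envelopes of $x^TQx$ over $P$.

No convex relaxation of the graph of $x^TQx$ has a gap smaller than $\gamma(x)$. We write $\Gamma=\max_{x\in P}\gamma(x)$. A pointwise comparison matters when (1) is part of a larger model, because the other constraints then decide at which points the relaxation is used.

For a box and a matrix $Q$ with zero diagonal, Luedtke, Namazifar and Linderoth [LNL12] proved that $\rho(x)\le O(n)\gamma(x)$. Boland, Dey, Kalinowski, Molinaro and Rigterink [BDK+17] showed that the worst-case ratio has order $\sqrt n$. Since reduction constraints are the means by which the relaxation takes the equations into account, it is natural to ask whether they carry this guarantee from the box over to $P$.

We show that no bound on $\rho(x)/\gamma(x)$ in terms of $n$ exists once there is an equation. Instead, the following inequalities hold for every problem (1) and every $x\in P$.

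| Equations | Upper bound on $\rho(x)$ | Optimal exponent of $\gamma(x)$ |
|---|---|---|
| $m=0$ | $8n\,\gamma(x)$ (compare [LNL12, BDK+17]) | $1$ |
| $m=1$ | $96n^2\,\gamma(x)^{2/3}\,\Gamma^{1/3}$ | $2/3$ |
| $m\ge2$ | $6(n-m)\,\gamma(x)^{1/2}\,\Gamma^{1/2}$ | $1/2$ |

Thus, as far as the exponent is concerned, two equations do as much harm as any larger number. For one equation we also prove $\rho(x)\le96n^2\kappa\,\gamma(x)$, where $\kappa$ measures how unevenly the terms of the equation are scaled. The linear dependence on $\kappa$ is optimal.

The earlier results for polytopes that we know of are of a different kind. Qiu and Yıldırım [QY23] study the vertices of the RLT relaxation and characterize when its bound is exact. Nesterov [Nes99] obtains constant relative accuracy for quadratic optimization on a simplex. Göß et al. [GKKK26] study envelopes of bilinear terms over polygons and their computational benefit. The uniform estimate $\rho(x)\le O(n-m)\Gamma$, which our last inequality refines, is essentially the comparison between the projective and injective tensor norms used in [LPW18]. Our examples were suggested by the theory of nonlocal correlations; in particular, the matrix of Example 1 has the pattern of the Popescu–Rohrlich box [PR94].

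We write $Q[y]=y^TQy$ and $Q\bullet Z=\operatorname{tr}(QZ)$, and we use three standard facts.

1. The gap $\gamma(x)$ is the difference between the largest and smallest values of $\mathbb E\,Q[Y]$, over finitely supported random vectors $Y$ with $\mathbb EY=0$ and $x+Y\in P$. One such vector is $Y=0$. The function $\gamma$ is concave.
2. An affine function that is nonnegative on $P$ is a nonnegative combination of the constant 1, the bound factors, and the equation factors taken with either sign (Farkas' lemma).
3. A finite Markov chain with an invariant distribution has a stationary version indexed by $\mathbb Z$.

## 2 Gaps and Companion Variables

Fix $x\in P$ and put $\alpha=x-x^L$ and $\beta=x^U-x$. Following [Lib02], we use the variables $Z=W-xx^T$. The reduction constraints become the *companion system*

$$AZ=0,\tag{2}$$

and the McCormick inequalities become

$$-\min(\alpha_i\alpha_j,\beta_i\beta_j)\le z_{ij}\le\min(\alpha_i\beta_j,\beta_i\alpha_j)\qquad(i,j\le n).\tag{3}$$

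**2.1 Definition**
*A symmetric matrix $Z$ satisfying (2) and (3) is called* **admissible**. *For $s,l>0$, a vector $g$* **has margins** *$(s,l)$ if $x-sg$ and $x+lg$ both belong to $P$.*

The gap $\rho(x)$ is the length of the range of $Q\bullet Z$ over admissible matrices. Notice that $Z=0$ is admissible.

**2.2 Lemma**
*Let $Z$ be admissible and let $f,g$ be affine functions that are nonnegative on $P$. Then*

$$f(x)g(x)+\nabla g^TZ\nabla f\ge0.\tag{4}$$

*Moreover, $x+Z\nabla f/t\in P$ for every $t>0$ with $t\ge f(x)$.*

*Proof.* The left-hand side of (4) is bilinear in $(f,g)$, so it suffices to check the generators in fact 2. For two bound factors, (4) is part of (3). If one factor is an equation, the expression vanishes by (2). If one factor is 1, the claim is clear.

It follows that $t\,g(x+Z\nabla f/t)=t\,g(x)+\nabla g^TZ\nabla f\ge0$ for every affine $g$ that is nonnegative on $P$. This proves the second statement. □

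In particular, tightening the bounds without changing $P$ does not change the admissible matrices.

The next lemma converts feasible directions into lower bounds on $\gamma(x)$.

**2.3 Lemma**
*If $g$ has margins $(s,l)$ and $h$ has margins $(s',l')$, then*

$$\min(sl',ls')\,|g^TQh|\le2\gamma(x).$$

*Proof.* Let $U$ be uniform on $[0,1]$. Put $\xi=l$ if $U<s/(s+l)$ and $\xi=-s$ otherwise. Define $\eta$ in the same way from $s'$, $l'$ and the same $U$. Both variables have mean zero, and $\mathbb E\,\xi\eta=\min(sl',ls')$.

Let $\eta'$ be an independent copy of $\eta$. The vectors $Y=\frac12(\xi g+\eta h)$ and $Y'=\frac12(\xi g+\eta'h)$ both qualify in fact 1, and

$$\mathbb E\,Q[Y]-\mathbb E\,Q[Y']=\tfrac12\min(sl',ls')\,g^TQh.\qquad\square$$

## 3 Arbitrary Systems of Equations

We bound the trace of $ZQ$ through its eigenvalues. The square of this matrix can be estimated by using $\Gamma$ once and $\gamma(x)$ once.

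**3.1 Theorem**
*Let $k=\min(\operatorname{rk}Q,\,n-m)$. For every $x\in P$,*

$$\rho(x)\le6k\sqrt{\gamma(x)\,\Gamma}.$$

*Proof.* Consider the symmetric compact convex sets

$$B_0=(P-x)\cap(x-P),\qquad B_1=P-P,$$

so that $B_0\subseteq B_1$. Let $\sigma(\varphi)=\max_{v\in B_1}\varphi^Tv$ be the width of $P$ in direction $\varphi$.

We use the identity $u^TQv=Q[\frac{u+v}2]-Q[\frac{u-v}2]$. If $y\in B_0$, then $Q[y]$ is one of the expectations in fact 1 at the point $x$. If $y\in B_1$, then $y$ is a chord of $P$, and fact 1 at its midpoint gives $|Q[y]|\le4\Gamma$. Hence

$$|u^TQv|\le\gamma(x)\quad(u,v\in B_0),\qquad|u^TQv|\le8\Gamma\quad(u,v\in B_1).\tag{5}$$

Let $Z$ be admissible and let $\varphi\in\mathbb R^n$. The affine functions $\varphi^Ty-\min_{p\in P}\varphi^Tp$ and $\max_{p\in P}\varphi^Tp-\varphi^Ty$ take values in $[0,\sigma(\varphi)]$ for $y\in P$. By lemma 2.2, $x\pm Z\varphi/t\in P$ for all $t>\sigma(\varphi)$. Therefore

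$$Z\varphi\in\sigma(\varphi)B_0.\tag{6}$$

Now take $v\in B_1$. By (5) we have $\sigma(Qv)\le8\Gamma$, so $ZQv\in8\Gamma B_0$ by (6). Using the symmetry of $Z$, and then (6) and (5) again, we obtain for every $\varphi$

$$\varphi^T(ZQ)^2v=(Z\varphi)^TQ(ZQv)\le8\Gamma\gamma(x)\,\sigma(\varphi).$$

Thus $(ZQ)^2B_1\subseteq8\Gamma\gamma(x)B_1$.

The set $B_1$ is the unit ball of a norm on its linear span, and by (6) this span contains the range of $ZQ$. So every eigenvalue of $ZQ$ has modulus at most $\sqrt{8\Gamma\gamma(x)}$. By (2) the rank of $ZQ$ is at most $k$, whence $|Q\bullet Z|\le k\sqrt{8\Gamma\gamma(x)}$. The result follows because $2\sqrt8<6$. □

When $m$ is unrestricted, the order of the factor $k$ cannot be improved. Take a polytope in $\mathbb R^k$ lying between the Euclidean balls of radii 1 and 2 about the origin, and give its coordinates $y$ the bounds $[-2,2]$. Introduce a variable $1+a^Ty\in[0,3]$ for each facet, where $\|a\|\le1$. At $y=0$, the Gram matrix of the gradients of all the variables is admissible. For the function $\|y\|^2$ this gives $\rho\ge k$, whereas $\Gamma\le4$.

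The theorem also shows that large ratios can only occur near the bounds.

**3.2 Corollary**
*If $0<\delta\le\frac12$ and $\min(\alpha_j,\beta_j)\ge\delta(\alpha_j+\beta_j)$ for all $j$, then $\rho(x)\le6k\,\delta^{-1/2}\gamma(x)$.*

*Proof.* For every $y\in P$, the point $(x-\delta y)/(1-\delta)$ lies in $P$. Since $\gamma$ is concave and nonnegative, $\gamma(x)\ge\delta\gamma(y)$. Hence $\Gamma\le\gamma(x)/\delta$. □

## 4 A Single Equation

Let the only equation be $\sum_{j\in S}a_jx_j=b$, where $a_j\ne0$ for $j\in S$.

**4.1 Definition**
*For $j\in S$, let $\Delta_j$ be the length of the range of $a_jx_j$ on $P$. Let $\Delta_{\max}$ and $\Delta_{\min}$ be the largest and smallest nonzero values of $\Delta_j$. The* **spread** *of the equation is $\kappa=\Delta_{\max}/\Delta_{\min}$, with $\kappa=1$ if all $\Delta_j$ vanish.*

We rescale the variables so that $a_j=1$ on $S$, and tighten every bound until it is attained on $P$. Neither operation changes the gaps or the spread. We then have $\Delta_j=\alpha_j+\beta_j$. In this section we abbreviate

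$$\gamma=\gamma(x),\qquad H=\min\{\gamma^{2/3}\Gamma^{1/3},\ \kappa\gamma\}.$$

Notice that $H\ge\gamma$.

It is convenient to work with the signed unit vectors $\mathcal U=\{\pm e_j\mid j\in S\}$. Put $(s_u,l_u)=(\alpha_j,\beta_j)$ for $u=e_j$, and $(s_u,l_u)=(\beta_j,\alpha_j)$ for $u=-e_j$. Define

$$u*v=\min(s_ul_v,\ l_us_v).$$

Then (3) gives

$$u^TZv\le u*v\qquad(u,v\in\mathcal U).\tag{7}$$

If $u$ and $v$ have opposite signs, moving along $u+v$ preserves the equation. Hence, provided the two minima are positive,

$$u+v\ \text{ has margins }\ \bigl(\min(s_u,s_v),\ \min(l_u,l_v)\bigr).\tag{8}$$

The exponent $2/3$ comes from the following lemma.

**4.2 Lemma**
*Let $v_{-1},v_0,v_1,v_2\in\mathcal U$ have signs $\varepsilon_t$ with $\varepsilon_{-1}=-\varepsilon_1$ and $\varepsilon_0=-\varepsilon_2$. Suppose that $v_t*v_{t'}\ge\omega>0$ whenever $|t-t'|\le1$. Then $f=\varepsilon_0v_0-\varepsilon_1v_1$ satisfies*

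$$|Q[f]|\le16H/\omega.$$

*Proof.* Write $s_t,l_t$ for $s_{v_t},l_{v_t}$. The hypothesis gives

$$\min(s_t,s_{t+1})\cdot\min(l_t,l_{t+1})\ge\omega\qquad(t=-1,0,1).\tag{9}$$

If $\varepsilon_0\ne\varepsilon_1$, then $f=\pm(v_0+v_1)$, and (8), (9) and lemma 2.3 give $|Q[f]|\le2\gamma/\omega$.

Assume from now on that $\varepsilon_0=\varepsilon_1$. Then $f=\pm(v_0-v_1)$, and $v_2$ has the opposite sign to both $v_0$ and $v_1$. The hypotheses are invariant under reversing the sequence. They are also invariant under negating all four vectors, which exchanges each $s_t$ with $l_t$.

For $s,l>0$, the inequality

$$sl\,|Q[f]|\le8\gamma\tag{10}$$

holds in each of the following situations:

- (a) $s_0,l_1\ge s$ and $l_0,s_1\ge l$;
- (b) $s_0,s_1,s_2\ge s$ and $l_0,l_1,l_2\ge l$.

In situation (a), the vector $v_0-v_1$ has margins $(s,l)$, and lemma 2.3 applies directly. In situation (b), both $v_0+v_2$ and $v_1+v_2$ have margins $(s,l)$. Their difference is $\pm f$, so we expand $Q[f]$ and apply lemma 2.3 to each of the four terms.

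We now prove three estimates. Let $\Delta=\min(s_0+l_0,\ s_1+l_1)$.

*First estimate.* Reversing if necessary, assume that $\Delta=s_1+l_1$. Since $v_t*v_1\ge\omega$, we have $s_t,l_t\ge\omega/\Delta$ for $t=0,1,2$. By (9), negating if necessary, we may assume that $l_1,l_2\ge\sqrt\omega$.

If $l_0\ge\sqrt\omega$, then (b) holds with $(s,l)=(\omega/\Delta,\sqrt\omega)$. Otherwise $s_0\ge\sqrt\omega$, because $s_0l_0\ge\omega$, and (a) holds with $(s,l)=(\sqrt\omega,\omega/\Delta)$. In both cases

$$|Q[f]|\le8\gamma\Delta\,\omega^{-3/2}.\tag{11}$$

*Second estimate.* We may assume that $f=e_i-e_j$ with $i\ne j$, since otherwise $f=0$. Let $\bar x$ be the average of four points of $P$ at which $x_i$ and $x_j$ attain their lower and upper bounds. Both coordinates of $\bar x$ are at distance at least $\Delta/4$ from their bounds, so $\bar x\pm\frac\Delta4f\in P$. Fact 1 at $\bar x$ gives

$$|Q[f]|\le16\Gamma/\Delta^2.\tag{12}$$

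Take the geometric mean of (11) and (12) with weights $\frac23$ and $\frac13$. The quantity $\Delta$ cancels, leaving $|Q[f]|\le16\gamma^{2/3}\Gamma^{1/3}/\omega$.

*Third estimate.* We discard the normalizations made in the first estimate. Put $r=\omega/\Delta_{\max}$ and $D=\Delta_{\min}/2$. For each $t$, both $s_t$ and $l_t$ are at least $r$, and one of them is at least $D$.

If $s_0,l_1\ge D$, or if $l_0,s_1\ge D$, then (a) holds with $sl=rD$. Otherwise, negating and reversing if necessary, we may assume that $l_0,l_1\ge D$ and $s_1\le s_0$. There are two cases.

- If $l_2\ge D$, then (b) holds with $(s,l)=(r,D)$.
- If $s_2\ge D$, then (b) hol with $s=\min(s_1,D)$ and $l=\omega/s_1$, because $s_1l_t\ge\omega$ for $t=0,1,2$. Here $sl=\omega\min(1,D/s_1)\ge rD$.

So (10) always holds with $sl\ge rD=\omega/(2\kappa)$, which gives $|Q[f]|\le16\kappa\gamma/\omega$. □

To apply the lemma, we represent a solution of the companion system by a stationary walk on $\mathcal U$. Inequality (7) supplies the hypothesis for consecutive vectors of the walk. It does not supply the bound on $v_t*v_t$, so the walk has to be modified first.

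**4.3 Theorem**
*If $m=1$, then for every $x\in P$,*

$$\rho(x)\le96n^2\min\{\gamma(x)^{2/3}\Gamma^{1/3},\ \kappa\,\gamma(x)\}.$$

*Proof.* Let $Z$ be admissible. We show that $|Q\bullet Z|\le48n^2H$.

*Step 1: variables outside the equation.* Let $Z^\circ$ be obtained from $Z$ by setting the entries outside $S\times S$ to zero. Let $z^j$ be the $j$-th column of $Z$, and let $\bar z^j$ be this column with the entries outside $S$ set to zero. Then

$$Z=Z^\circ+\sum_{j\notin S}\bigl(z^je_j^T+e_j(\bar z^j)^T\bigr).$$

Take $j\notin S$. If $\alpha_j\beta_j=0$, then $z^j=0$ by (3). Otherwise $e_j$ has margins $(\alpha_j,\beta_j)$, and lemma 2.2, applied to the two bound factors of $x_j$, shows that $z^j$ has margins $(1/\beta_j,1/\alpha_j)$. So does $\bar z^j$, because $P$ is the product of a polytope in the coordinates $S$ with a box. Lemma 2.3 now gives

$$|Q\bullet Z-Q\bullet Z^\circ|\le4(n-|S|)\gamma.\tag{13}$$

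We may assume that $Z^\circ\ne0$.

*Step 2: the walk.* For $u,v\in\mathcal U$ put $M(u,v)=\max(u^TZv,0)$, and let $\mu=\sum_{u,v}M(u,v)$. The function $M$ is symmetric, is positive on at most $2|S|^2$ ordered pairs, and satisfies

$$\sum_{u,v}M(u,v)\,uv^T=2Z^\circ.$$

By (2), the rows of $Z^\circ$ sum to zero. Hence, for each $v$, the sum of $M(v,v')$ over positive $v'$ equals the sum over negative $v'$. Call this common value $N(v)$.

Define a Markov chain on the pairs $(u,v)$ with $M(u,v)>0$. From $(u,v)$ it moves to $(v,v')$ with probability $M(v,v')/N(v)$, where $v'$ ranges over the vectors whose sign is opposite to that of $u$. The distribution $M/\mu$ is invariant, because the sum of $M(u,v)$ over the vectors $u$ of either fixed sign is $N(v)$.

We obtain a stationary sequence $(u_t)_{t\in\mathbb Z}$ whose signs satisfy $\varepsilon_{t+2}=-\varepsilon_t$. Put $c_t=M(u_t,u_{t+1})>0$. Then

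$$2\,Q\bullet Z^\circ=\mu\,\mathbb E[u_0^TQu_1],\qquad u_t*u_{t+1}\ge c_t,\qquad\mu\,\mathbb E[1/c_t]\le2|S|^2.\tag{14}$$

*Step 3: modifying the walk.* In this step $s_t,l_t$ stand for $s_{u_t},l_{u_t}$. Call $t$ *small* if $s_tl_t<\min(c_{t-1},c_t)$. Since $c_t^2\le(s_tl_{t+1})(l_ts_{t+1})$, two consecutive indices cannot both be small.

Exactly one of $u_{t-1},u_{t+1}$ has the same sign as $u_t$. If $t$ is small, let $v_t$ be that neighbour. Otherwise let $v_t=u_t$. The sequence $(u_t,v_t)$ is stationary, and $v_t$ has sign $\varepsilon_t$. At least one of $u_0-v_0$ and $u_1-v_1$ vanishes, so stationarity gives

$$\mathbb E[u_0^TQu_1]-\mathbb E[v_0^TQv_1]=\mathbb E\bigl[(u_0-v_0)^TQ(u_{-1}+u_1)\bigr].\tag{15}$$

Suppose that 0 is small. Put $\bar c=\min(c_{-1},c_0)$, $s=\min(s_{-1},s_1)$ and $l=\min(l_{-1},l_1)$. By (14),

$$sl_0\ge\bar c,\qquad ls_0\ge\bar c,\qquad sl\ge\frac{\bar c^{\,2}}{s_0l_0}>\bar c.\tag{16}$$

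Let $g=u_{-1}+u_1$, and let $h$ be the sum of $u_0$ and its neighbour of opposite sign. Then $u_0-v_0=h-g$. By (8), $g$ has margins $(s,l)$ and $h$ has margins $(\min(s_0,s),\min(l_0,l))$. Lemma 2.3 and (16) give $|(h-g)^TQg|\le4\gamma/\bar c$.

Since $1/\bar c\le1/c_{-1}+1/c_0$, it follows from (14) and (15) that

$$\mu\,\bigl|\mathbb E[u_0^TQu_1]-\mathbb E[v_0^TQv_1]\bigr|\le16|S|^2\gamma.\tag{17}$$

The modified walk satisfies

$$v_t*v_t\ge\min(c_{t-1},c_t),\qquad v_t*v_{t+1}\ge\min(c_{t-1},c_t,c_{t+1}).\tag{18}$$

When none of the indices involved is small, this follows from the definition of small indices and from (14). When one of them is small, both vectors are neighbours of that index in the original walk, and the last inequality of (16) applies.

*Step 4: summation.* Put $p_t=\varepsilon_tv_t$. Then

$$2v_0^TQv_1=\varepsilon_0\varepsilon_1\bigl(Q[p_0]+Q[p_1]-Q[p_0-p_1]\bigr).$$

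By stationarity, the first two terms have total expectation $\mathbb E\bigl[\varepsilon_0(\varepsilon_1+\varepsilon_{-1})Q[p_0]\bigr]=0$.

By (18), lemma 4.2 applies to the third term with $\omega=\min(c_{-2},\dots,c_2)$. By (14), $\mu\,\mathbb E[1/\omega]\le10|S|^2$. Hence

$$\mu\,|\mathbb E[v_0^TQv_1]|\le80|S|^2H.$$

Together with (14) and (17), this gives $|Q\bullet Z^\circ|\le48|S|^2H$. Adding (13) yields $|Q\bullet Z|\le48n^2H$. □

With $S=\emptyset$, step 1 alone proves $\rho(x)\le8n\gamma(x)$ for $m=0$, with squares allowed. A cardinality constraint $\sum_{j\in S}x_j=b$ on the unit cube has $\kappa=1$ by symmetry, so its ratio is at most $96n^2$.

## 5 Examples

In the first two examples $L\ge2$ is a parameter. We specify $A$, $\alpha$ and $\beta$, and take $x=\alpha$, $x^L=0$, $x^U=\alpha+\beta$ and $b=Ax$. The points of $P$ are then the vectors $x+y$ with $Ay=0$ and $-\alpha\le y\le\beta$. Expectations refer to an arbitrary distribution of such $y$ with mean zero, as in fact 1.

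**Example 1.** Take the balance equation $y_1+y_2=y_3+y_4$ and the objective $(x_1-x_3)(x_4-x_2)$, with

$$\alpha=(L^{-1},\,1,\,L^{-2},\,L),\qquad\beta=(L^2,\,L,\,L^2,\,1),\qquad Z=\begin{pmatrix}0&1&1&0\\1&0&0&1\\1&0&1&0\\0&1&0&1\end{pmatrix}.$$

This matrix is nonnegative and satisfies (2). The upper limits in (3) for $z_{12},z_{13},z_{24},z_{33},z_{44}$ are $1,1,1,1,L$. So $Z$ is admissible. Since $Q\bullet Z=-1$, we have $\rho(x)\ge1$.

For feasible $y$ we have $Q[y]=t^2$, where $t=y_1-y_3=y_4-y_2\in[-2L,2]$. The variance of $t$ is therefore at most $(L+1)^2$ under any distribution on $P$, so $\Gamma\le4L^2$.

The variables $\xi=y_1+L^{-1}$ and $\eta=y_3+L^{-2}$ are nonnegative, and $\xi-\eta\in[-2L,3]$. Hence $(\xi-\eta)^2\le3\xi+2L\eta$, and

$$\mathbb E\,t^2=\operatorname{Var}(\xi-\eta)\le5/L.$$

Finally, the vectors $0$, $(L^2,0,L^2,0)$, $(0,L,L,0)$ and $(0,0,L,-L)$ are feasible, so $L\le\Delta_j\le2L^2$ for all $j$. In summary,

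$$\rho(x)\ge1,\qquad\gamma(x)\le5/L,\qquad\Gamma\le4L^2,\qquad\kappa\le2L.\tag{19}$$

The ratio $\rho(x)/\gamma(x)$ is at least $L/5\ge\kappa/10$, and both bounds of theorem 4.3 are attained up to absolute constants. Since $z_{ii}\ge0$, the example survives the addition of the convex constraints $w_{ii}\ge x_i^2$.

**Example 2.** Fix $0<\lambda\le1$. Take the equations $y_3=y_1+y_2$ and $y_4=y_1-\lambda y_2$, and the objective $(x_1-\lambda x_2)x_4$, with

$$\alpha=(1,\,1,\,2/L,\,L),\qquad\beta=(L^2,\,L^2,\,L^2,\,L).$$

The vectors $f=(1,0,1,1)^T$ and $g=(0,1,1,-\lambda)^T$ solve the equations, so

$$Z=L(\lambda ff^T+gg^T)=L\begin{pmatrix}\lambda&0&\lambda&\lambda\\0&1&1&-\lambda\\\lambda&1&1+\lambda&0\\\lambda&-\lambda&0&\lambda+\lambda^2\end{pmatrix}$$

satisfies (2). In (3), the upper limits for $z_{13}$, $z_{23}$ and the diagonal entries are at least $2L$. The upper limit for $z_{14}$ is $L$, and the lower limit for $z_{24}$ is $-L$. So $Z$ is admissible, and $Q\bullet Z=(\lambda+\lambda^2)L$.

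For feasible $y$ we have $Q[y]=y_4^2$ and $|y_4|\le L$, whence $\Gamma\le L^2$. Put $\eta=y_3+2/L\ge0$. Since $y_1,y_2\ge-1$, we have $|y_4|\le|y_1|+|y_2|\le\eta+4$. Thus

$$y_4^2\le|y_4|(\eta+4)\le L\eta+4(\eta+4).$$

Taking expectations, with $\mathbb E\eta=2/L\le1$, we conclude that

$$\rho(x)\ge\lambda L,\qquad\gamma(x)\le22,\qquad\Gamma\le L^2.\tag{20}$$

Here $Z$ is positive semidefinite, so (20) remains true after adding the constraint $W\succeq xx^T$.

**Example 3.** This example shows that neither part of the relaxation can be dropped. Take $x_1+x_2+x_3=\frac32$ on $[0,1]^3$, with objective $x_2^2$. The point $x=(1,\frac12,0)$ is a vertex, so $\gamma(x)=0$. Without reduction constraints, $w_{22}$ ranges over $[0,\frac12]$.

The RCMS method of [Lib02] imposes the reduction constraints, but keeps envelopes only for a nonbasic set of the companion system. Take the nonbasic set $\{x_2^2,x_2x_3,x_3^2\}$. Put $w_{11}=w_{12}=w_{21}=\frac34$, and let all other entries be zero. This matrix satisfies the reduction constraints, the retained envelopes and the bounds $0\le w_{ij}\le1$. The gap is therefore at least $\frac14$.

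Neither of these weaker relaxations admits a bound by a positive power of $\gamma(x)$. The matrix just given violates $w_{12}\le x_2$, so RCMS can be strictly weaker than RLT, contrary to the equivalence asserted in [Lib02, section 6]. Relaxations of this reduced kind are studied further in [CHL+12].

## 6 Optimal Exponents

Call $\theta\in(0,1]$ *valid* for a class of problems if there are constants $C_n$ such that

$$\rho(x)\le C_n\,\gamma(x)^\theta\,\Gamma^{1-\theta}$$

at every feasible point of every problem in the class with $n$ variables.

We first show that Example 2 can be embedded in most systems of equations. Recall that a matroid is *regular* if it can be represented by a totally unimodular matrix.

**6.1 Proposition**
*Fix a matrix $A$ whose column matroid is not regular. Let $Q$, $b$ and the bounds vary, with $x_j^L=x_j^U$ allowed. The largest valid exponent for this class is $1/2$, with or without the constraint $W\succeq xx^T$.*

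*Proof.* The exponent $1/2$ is valid by theorem 3.1.

By Tutte's theorems, a matroid without a $U_{2,4}$ minor is binary, and a binary matroid that is representable over $\mathbb R$ is regular [Oxl11, sections 6.5 and 6.6]. So the column matroid of $A$ has a $U_{2,4}$ minor. This means that there is a set $F$ of indices, and there are four other indices, with the following property: the projection of $\{y\mid Ay=0,\ y_F=0\}$ onto those four coordinates is a plane on which any two of them are linearly independent.

After reordering and rescaling the four coordinates, this plane is the one in Example 2. Indeed, order the four lines spanned by the coordinate functionals cyclically, and take $y_1,y_2$ on nonadjacent lines. Rescaling gives $y_3=y_1+y_2$ and $y_4=y_1-\lambda y_2$ with $\lambda>0$. If $\lambda>1$, exchange $y_1$ and $y_2$ and rescale $y_4$.

Lift the vectors $f,g$ of Example 2 to solutions $\hat f,\hat g$ of $Ay=0$, $y_F=0$. Use the objective and the values of $\alpha,\beta$ from that example on the four coordinates. Fix the variables in $F$, and give all other variables $\alpha_j=\beta_j=R$. For large $R$, the positive semidefinite matrix $L(\lambda\hat f\hat f^T+\hat g\hat g^T)$ is admissible.

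The upper bounds on $\gamma(x)$ and $\Gamma$ used only the four coordinates, so (20) still holds. A valid exponent must therefore satisfy $\lambda L\le22\,C_nL^{2-2\theta}$ for all $L\ge2$. This forces $\theta\le1/2$. □

**6.2 Theorem**
*For the class of all problems (1) with $m$ equations, the largest valid exponent is $1$ if $m=0$, $2/3$ if $m=1$, and $1/2$ if $m\ge2$.*

*Proof.* Validity follows from theorem 3.1, theorem 4.3 and the remark after it.

For $m=1$, (19) shows that a valid exponent satisfies $1\le20\,C_4L^{2-3\theta}$ for all $L\ge2$. Hence $\theta\le2/3$.

For $m\ge2$, take an $m\times(m+2)$ Vandermonde matrix with distinct nodes. Its column matroid is $U_{m,m+2}$, which has a $U_{2,4}$ minor and so is not regular. Proposition 6.1 applies. □

## 7 Conclusion

With all McCormick inequalities retained, reduction constraints keep the relaxation close to the envelopes wherever the envelopes are close to each other. On a box this relation is linear. We have shown that its worst-case exponent is exactly $2/3$ for one equation and exactly $1/2$ for two or more. For one equation, the loss of the linear relation is caused by uneven scaling, and the worst-case ratio for fixed $n\ge4$ is proportional to the spread.

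### 7.1 Future Work

1. We do not claim that the factor $n^2$ in theorem 4.3 is optimal. Does the order $\sqrt n$ of [BDK+17] hold under a cardinality constraint?
2. Proposition 6.1 leaves open the exponent of an individual totally unimodular matrix. Can it be read off from the minors of its matroid?
3. The matrix of Example 1 is indefinite. What is the optimal exponent for one equation when $W\succeq xx^T$ is imposed?
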